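# The Benefit of Feature Grouping at Low Rank: Exact Minimax Constants and Sphere Packing

Claude

*Autonomous unpublished manuscript*

## Abstract

Clustered reduced-rank learning assumes that a coefficient matrix has rank at most $r$ and at most $q$ distinct rows. Its theory shows a benefit from grouping when $\log q\ll r$, but applications often combine a very small rank with many groups. This paper determines what grouping is worth in that case. For orthogonal designs with many features, the minimax risk per feature falls from $r$ to $r-J(q,r)$, where $J(q,r)$ is the least Fisher information of a $q$-component Gaussian location mixture in $\mathbb R^r$. We prove that $J(q,r)\asymp(r+r^{-1}\log q)q^{-2/r}$ for all $q$ and $r$, and that $J(q,r)\sim c_rq^{-2/r}\log q$ for every fixed $r$. The constant combines a Dirichlet eigenvalue with a packing-type density, and is evaluated for $r=1,2,8,24$. In ranks 8 and 24, asymptotically least favourable centroids must locally form the $E_8$ and Leech lattices. For large $q$, every estimator that reports at most $q$ groups has a larger worst-case risk than the best estimator that ignores grouping.

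## 1 Introduction

Consider a regression $Y=XB+\sigma E$ with $n$ samples, $p$ features and $m$ responses. She, Shen and Zhang (2021) introduced clustered reduced-rank learning (CRL), in which $B$ belongs to
$$\mathcal S(q,r)=\{B\in\mathbb R^{p\times m}:\ \|B\|_{2,\mathcal C}\le q,\ \operatorname{rank}(B)\le r\},$$
where $\|B\|_{2,\mathcal C}$ counts the distinct rows. Their prediction error bound has order at most $\sigma^2\{(q+m)r+p\log q\}$. The rank constraint alone gives $\sigma^2(p+m)r$, so their theory favours grouping when $\log q\ll r$.

Their motivating example lies outside this range: the yeast data are fitted with $r=2$ and $q=12$. They also observe that centroid spaces of dimension two or three are common. This raises a question. *When the rank is small and the groups are many, how much is it worth to know that the features are grouped, and which groupings are the hardest to learn?*

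Rates cannot answer this, because both risks have order $pr$. We show that for an orthogonal design, fixed $r$, $q\to\infty$ and sufficiently many features, the minimax risk is
$$\sigma^2p\Big\{r-(c_r+o(1))\frac{\log q}{q^{2/r}}\Big\}.\tag{1}$$

The classical analogue of (1) concerns a normal mean restricted to a large ball. There the saving is a Dirichlet eigenvalue (Berkhin and Levit, 1980; Bickel, 1981). Equisparsity restricts the number of values and leaves their size free, so the fine arrangement of the values also matters.

The closest recent work is Barletta and Dytso (2026). They obtain Fisher information lower bounds of order $q^{-2/r}$ for mixtures with $q$ atoms. They also show that the least favourable prior on $[-R,R]$ has at least order $R\sqrt{\log R}$ atoms, so a logarithm already appears in their scalar result. Wu and Verdú (2010) and Ma, Wu and Yang (2024) study cardinality constraints for channel capacity and density approximation. To our knowledge, neither the order of the least Fisher information in general dimension nor its constant in any dimension was known.

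The paper makes four contributions.

- The benefit of grouping is determined up to universal constants for all $q$ and $r$. Its form changes at $\log q\asymp r^2$.
- The constant in (1) is shown to exist for every rank. It is evaluated for $r=1,2,8,24$, and is bracketed by sphere packing bounds otherwise.
- For $r=8$ and $24$, every asymptotically least favourable distribution of centroids is shown to crystallize.
- An estimator must report at least order $q^2/(\log q)^r$ groups to obtain any worst-case benefit.

Section 2 reduces the regression problem to Fisher information. Section 3 gives the main results, Section 4 treats estimators with exactly equal rows, and Section 5 concludes. All proofs are in the appendix.

*Notation and symbols.* The open ball of radius $L$ about the origin in $\mathbb R^r$ is $\mathbb B_L$. We write $|A|$ for volume and $\omega_r=|\mathbb B_1|$. The first positive zero of the Bessel function of order $\alpha$ is $j_\alpha$, and $j=j_{r/2-1}$, so that $j^2$ is the first Dirichlet eigenvalue of $\mathbb B_1$. The density of $N(0,s^2\mathbf I)$ is $\gamma_s$, and $\gamma=\gamma_1$. Fourier transforms are $\hat h(\xi)=\int h(x)e^{-2\pi i\langle x,\xi\rangle}dx$. The dual of a lattice $\Lambda$ is $\Lambda^*$. The constants $C,c$ are universal, and $C_r$ depends only on $r$.

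## 2 Grouping Benefit and Fisher Information

Assume that $E$ has independent $N(0,1)$ entries, $\sigma$ is known, and $X$ has full column rank. Let $\kappa$ be the condition number of $X^TX$. We call the design orthogonal if $\kappa=1$, which includes the unsupervised case $X=\mathbf I$. The minimax risk per feature is
$$\mathcal R(q,r)=\inf_{\hat B}\sup_{B\in\mathcal S(q,r)}\frac{\mathbb E\|X\hat B-XB\|_F^2}{p\sigma^2}.$$
For a probability measure $\mu$ on $\mathbb R^r$, put $f_\mu=\mu*\gamma$ and
$$I(\mu)=\int\frac{|\nabla f_\mu|^2}{f_\mu},\qquad J(q,r)=\inf\{I(\mu):\ \#\operatorname{supp}\mu\le q\}.$$
By the identity of Brown (1971), the Bayes risk for a normal mean with prior $\mu$ is $r-I(\mu)$.

**Theorem 1.** *Let $r\le m\le p$ and $p\ge2$. There are constants $C_r,a_r$ such that*
$$\frac{J(q,r)}{\kappa}-C_r\delta\ \le\ r-\mathcal R(q,r)\ \le\ \kappa J(q,r),\qquad \delta=\Big(\frac mp\Big)^{1/4}+\Big\{\frac{q(\log p)^{a_r}}{p}\Big\}^{1/2}.$$
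*Without grouping, $r\le\mathcal R(p,r)\le r+C_r(m/p)^{1/4}$.*

For orthogonal designs and fixed $q,r$, the benefit $\mathcal R(p,r)-\mathcal R(q,r)$ therefore tends to $J(q,r)$ as $m/p\to0$. Drawing the rows independently from a near minimizer of $I$ gives a nearly least favourable prior. For other designs, the benefit changes by at most a factor $\kappa$.

## 3 Minimax Analysis of Feature Grouping

### 3.1 Universal bounds

**Theorem 2.** *For all integers $q,r\ge1$,*
$$c\Big(r+\frac{\log q}{r}\Big)q^{-2/r}\le J(q,r)\le C\Big(r+\frac{\log q}{r}\Big)q^{-2/r}.$$

The bound $J\ge rq^{-2/r}$ is immediate from Stam's inequality. Theorem 2 shows that it has the right order exactly when $\log q\lesssim r^2$.

**Remark 1** *(Comparison with the CRL lower bound).* For $q\ge5^r$, She, Shen and Zhang (2021, Appendix A.1) bound the risk from below by order $\sigma^2\{pr^{-1}q^{-2/r}\log q+(q+m)r\}$. When $\log q\gtrsim r^2$ and $p$ is large, the first term is in fact the order of the saving. The risk itself is close to $\sigma^2pr$.

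### 3.2 Exact constants

Let $\mathcal M$ be the set of nonnegative measures $\nu$ on $\mathbb R^r$ with $\sup_x\nu(x+\mathbb B_1)<\infty$ such that
$$\int h\,d\nu=\int h\,dx\quad\text{for all Schwartz $h$ with $\operatorname{supp}\hat h\subset\mathbb B_1$}.\tag{2}$$
The discrete members of $\mathcal M$ are positive cubature rules for band-limited functions. Define
$$N(L)=\min_{\nu\in\mathcal M}\#(\operatorname{supp}\nu\cap\mathbb B_L),\qquad D_r=\sup_{L>0}\frac{N(L)}{|\mathbb B_L|}.$$

Let $\Delta_r^{\rm lat}$ be the greatest density of a lattice sphere packing in $\mathbb R^r$. Let $\Delta_r^{\rm LP}$ be the bound of Cohn and Elkies (2003), namely the infimum of $2^{-r}\omega_r\hat F(0)/F(0)$ over even Schwartz functions with
$$F\ge0,\qquad F(0)>0,\qquad\hat F(\xi)\le0\ \text{ for }|\xi|\ge1.\tag{3}$$

**Theorem 3.** *For every $r\ge1$,*
$$\lim_{q\to\infty}\frac{q^{2/r}}{\log q}J(q,r)=c_r:=\frac{2j^2}{\pi^2r}(\omega_rD_r)^{2/r},\tag{4}$$
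*where*
$$\frac{2^{-r}\omega_r}{\Delta_r^{\rm LP}}\le D_r\le\frac{2^{-r}\omega_r}{\Delta_r^{\rm lat}}.\tag{5}$$

The equality $\Delta_r^{\rm LP}=\Delta_r^{\rm lat}$ is elementary for $r=1$. It was proved for $r=8$ by Viazovska (2017) and for $r=24$ by Cohn et al. (2017). For $r=2$ it is the main result of a computer-assisted preprint (OpenAI, 2026), which we use only to evaluate $c_2$. These equalities give the following values.

| $r$ | Lattice | $D_r$ | $c_r$ |
|---|---|---|---|
| 1 | integers | $1$ | $2$ |
| 2 | hexagonal | $\sqrt3/2$ | $\sqrt3\,j_0^2/(2\pi)\approx1.594$ |
| 8 | $E_8$ | $2^{-4}$ | $j_3^2/(4\pi\cdot384^{1/4})\approx0.732$ |
| 24 | Leech | $2^{-24}$ | $j_{11}^2/\{48\pi(12!)^{1/12}\}\approx0.305$ |

**Corollary 1.** *Let the design be orthogonal and $r$ be fixed. If $q\to\infty$, $r\le m\le pq^{-8/r}$ and $q^{1+4/r}(\log p)^{a_r}\le p$, then the minimax risk is given by (1).*

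This follows from Theorems 1 and 3, since $\delta\le2q^{-2/r}$.

**Remark 2** *(Two scales).* Informally, $I(\mu)=\varepsilon$ imposes two requirements. The mass must spread over a volume at least that of a ball of radius $2j/\sqrt\varepsilon$. Locally, $\mu$ must have almost no oscillation at frequencies below
$$\rho(\varepsilon)=\frac{\sqrt{\log(1/\varepsilon)}}{2\pi},$$
because such oscillation would survive Gaussian smoothing. The second requirement costs $D_r\rho^r$ atoms per unit volume. The total is
$$Q(\varepsilon)=\omega_rD_r\Big\{\frac{j^2\log(1/\varepsilon)}{\pi^2\varepsilon}\Big\}^{r/2}.\tag{6}$$
The main work is to justify this count for arbitrary locations and weights.

**Remark 3** *(The packing step).* The duality between sampling and packing goes back to Petersen and Middleton (1962), and linear programming bounds for designs to Delsarte, Goethals and Seidel (1977). Unweighted configurations with a spectral gap are called stealthy (Torquato, Zhang and Stillinger, 2015). Cohen, Cohn and Viazovska (2026) treat their optimality and uniqueness in dimensions 8 and 24. Our proof of (5) and of its equality case adapts this established method to weights. The new step is the passage from Fisher information to $\mathcal M$.

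### 3.3 Least favourable groupings

Let $\Lambda_8$ and $\Lambda_{24}$ be the $E_8$ and Leech lattices of covolume one. Their minimal lengths are $\ell_8=\sqrt2$ and $\ell_{24}=2$. Put $\rho_q=\{\log q/(2\pi^2r)\}^{1/2}$.

Given a prior $\mu_q$ and one of its atoms $x$, compare the set $\rho_q(\operatorname{supp}\mu_q-x)$ with an orthogonal image of $\ell_r\Lambda_r$. Call $x$ *$(L,\zeta)$-crystalline* if, for some such image, there is a partial one-to-one matching that covers all points of both sets in $\mathbb B_L$ and pairs only points at distance less than $\zeta$.

**Theorem 4.** *Let $r\in\{8,24\}$. Suppose that $\mu_q$ is supported on at most $q$ points and $I(\mu_q)/J(q,r)\to1$. Then for all $L,\zeta>0$, the number of $(L,\zeta)$-crystalline atoms of $\mu_q$ is $(1-o(1))q$.*

The priors are not assumed to be separated, periodic or evenly weighted. The orientation of the lattice may vary from place to place.

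## 4 Estimators with Exact Grouping

The estimator behind Theorem 1 uses empirical Bayes shrinkage, and its rows are generally distinct. CRL instead makes the rows within a group equal. Let $\mathcal R_{\bar q}(q,r)$ be the minimax risk per feature among estimators with $\|\hat B\|_{2,\mathcal C}\le\bar q$.

**Theorem 5.** *Let the design be orthogonal, let $m\ge r$, and fix $q,\bar q,r$. With $J=J(q,r)$,*
$$\liminf_{p\to\infty}\mathcal R_{\bar q}(q,r)\ge r-J+\big(r\bar q^{-1/r}J^{-1/2}-J^{1/2}\big)_+^2.\tag{7}$$
*Moreover, there are $\eta_r>0$ and $q_0(r)$ such that $\liminf_p\mathcal R_q(q,r)\ge r+\eta_r$ for every $q\ge q_0(r)$.*

The right side of (7) exceeds $r$ whenever $\bar q<(r/2J)^r$. By Theorem 3, this threshold is asymptotic to $(r/2c_r)^rq^2/(\log q)^r$.

When $m/p\to0$, CRL with a correctly specified large $q$ therefore loses a constant factor to the best rank-only estimator. This is a worst-case statement. It does not conflict with rate optimality, or with good performance on well-separated groups.

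## 5 Conclusions

At fixed rank, knowing that the features form $q$ groups saves about $c_rq^{-2/r}\log q$ noise variances per feature. The saving requires soft shrinkage. In ranks 8 and 24, the hardest centroid configurations are locally the optimal sphere packings.

The results assume Gaussian noise, a design of full column rank, and far more features than responses. The constants are asymptotic, and Theorem 2 indicates that they become relevant only once $\log q\gtrsim r^2$. We have not determined $D_r$ outside ranks $1,2,8,24$, nor whether the threshold following Theorem 5 is attained.

## Appendix A: Technical Details

We write $H$ for discrete entropy and $\mathsf h$ for differential entropy. The vectors $W,W'$ are independent standard Gaussians. Fisher information is convex and does not increase under convolution. We also use four standard inequalities.

- **Stam (1959).** A density on $\mathbb R^r$ with Fisher information at most $\varepsilon$ has entropy at least $\frac r2\log(2\pi er/\varepsilon)$.
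- **Gaussian logarithmic Sobolev.** $\mathrm{KL}(P\|\gamma_s)\le\frac{s^2}2\int|\nabla\log(P/\gamma_s)|^2P$ for a density $P$.
- **Faber–Krahn.** If $w\in H^1(\mathbb R^r)$ and $|\{w\neq0\}|\le\omega_rR^r$, then $\int|\nabla w|^2\ge(j/R)^2\int w^2$.
- **Gaussian Poincaré in $L^4$** (Pisier, 1986). $\|u(W)-\mathbb Eu(W)\|_4\le C\||\nabla u(W)|\|_4$ for Lipschitz $u$.

### A.1 Reduction to Fisher information

We prove Theorem 1. Take $\sigma=1$ and $\Sigma=(X^TX)^{-1}$. By sufficiency, we observe $B+\Sigma^{1/2}E$ with $E$ standard Gaussian of size $p\times m$, and the loss is $\|\Sigma^{-1/2}(\hat B-B)\|_F^2$. For $m=r$, write the total minimax risk as $pr-\mathcal G(\Sigma)$. Then $\mathcal G\ge0$, and $\mathcal G$ is scale invariant because $\mathcal S(q,r)$ is a cone.

*Step 1: $m=r$ and $\Sigma=\mathbf I$.* Priors with independent rows and Brown's identity give $\mathcal G(\mathbf I)\le pJ$.

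Conversely, let $\mu_B$ be the empirical distribution of the rows of $B$, and let $B^\circ$ apply the Bayes rule for $\mu_B$ to each row. Its risk is $p\{r-I(\mu_B)\}\le p(r-J)$. Saha and Guntuboyina (2020, Section 3) prove that the empirical Bayes estimator based on the nonparametric maximum likelihood estimate satisfies
$$\mathbb E\|\hat B-B^\circ\|_F^2\le C_rq(\log p)^{a_r}$$
whenever $B$ has at most $q$ distinct rows. The triangle inequality gives $\mathcal G(\mathbf I)\ge pJ-C_rp\delta$ for $\delta\le1$. For $\delta>1$ this bound is trivial, since $J\le r$.

*Step 2: general $\Sigma$.* Suppose $\Sigma_1\preceq\Sigma_2\preceq\kappa\Sigma_1$. From an observation $Y_1$ with row covariance $\Sigma_1$, form $Y_2$ with row covariance $\Sigma_2$ by adding independent Gaussian noise. Then
$$\mathbb E[\Sigma_1^{-1}(Y_1-B)\mid Y_2]=\Sigma_2^{-1}(Y_2-B).$$
Let $Y_2+\Psi(Y_2)$ be any estimator of finite risk. Since $\Sigma_1^{-1}\preceq\kappa\Sigma_2^{-1}$, the risk of $Y_1+\Psi(Y_2)/\kappa$, minus $pr$, is at most
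$$\kappa^{-1}\big\{2\mathbb E\langle\Sigma_2^{-1}(Y_2-B),\Psi\rangle+\mathbb E\|\Sigma_2^{-1/2}\Psi\|_F^2\big\}.$$
The expression in braces is the risk of $Y_2+\Psi$ minus $pr$. Hence $\mathcal G(\Sigma_1)\ge\mathcal G(\Sigma_2)/\kappa$. Comparing $\Sigma$ with multiples of the identity gives
$$\mathcal G(\mathbf I)/\kappa\le\mathcal G(\Sigma)\le\kappa\mathcal G(\mathbf I).$$

*Step 3: general $m$.* Setting the last $m-r$ columns of $B$ to zero shows that $p\mathcal R\ge pr-\mathcal G(\Sigma)$.

For the reverse bound, put $M=\Sigma^{-1/2}B$ and $T=M+E$. We use Gaussian sample splitting (Nemirovski, 2000). With $E'$ an independent copy of $E$, the matrices $T_1=T+E'/t$ and $T_2=T-tE'$ are independent. Write $T_1=M+vE_1$, where $v^2=1+t^{-2}$.

Let $\hat V$ contain the top $r$ right singular vectors of $T_1$, and put $x=\|M-M\hat V\hat V^T\|_F$. Choose a rank-$r$ projection $P_0$ with $MP_0=M$, and let $\mathcal P_M$ project onto the column space of $M$. Expanding $\|T_1\hat V\|_F^2\ge\|T_1P_0\|_F^2$ gives
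$$x^2\le2vx\|\mathcal P_ME_1\|_F+2rv^2\|E_1^TE_1-p\mathbf I\|_2.$$
We have $\mathbb E\|\mathcal P_ME_1\|_F^2\le rm$ and $\mathbb E\|E_1^TE_1-p\mathbf I\|_2\le C\sqrt{pm}$. Thus $\mathbb Ex^2\le Cv^2r\sqrt{pm}$.

Given $\hat V$, the matrix $T_2\hat V$ is an $r$-column observation with noise variance $1+t^2$, and its parameter $B\hat V$ has at most $q$ distinct rows. Estimate $B\hat V$ and multiply by $\hat V^T$. By Pythagoras,
$$p\mathcal R\le(1+t^2)\{pr-\mathcal G(\Sigma)\}+C(1+t^{-2})r\sqrt{pm}.$$
Take $t^2=(m/p)^{1/4}$. The last assertion of the theorem follows because $\mathcal G=0$ when $q=p$. ∎

### A.2 Localization and tapering

The lower bounds on $J$ rest on the following lemma. Let $\theta\sim\mu$, $Y=\theta+W$, $Z=Y+sW'$ and $\tau^2=1+s^2$. Let $\mu_z$ be the law of $\theta-z$ given $Z=z$. Put
$$e(z)=\mathbb E\big[|\nabla\log f_\mu(Y)|^2\mid Z=z\big],$$
so that $\mathbb Ee(Z)=I(\mu)$.

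**Lemma A.1.** *For all $z$ and $\xi$,*
$$|\hat\mu_z(\xi)-\hat\gamma_\tau(\xi)|\le s\,e(z)^{1/2}\exp\{2\pi^2(1+s^{-2})|\xi|^2\}.$$

*Proof.* The density $P$ of $Y-z$ given $Z=z$ is proportional to $f_\mu(z+\cdot)\gamma_s$. The logarithmic Sobolev and Pinsker inequalities give $\|P-\gamma_s\|_1\le s\,e(z)^{1/2}$.

Put $\alpha=s^2/\tau^2$. Given $\theta$ and $Z=z$, we have $Y-z\sim N(\alpha(\theta-z),\alpha\mathbf I)$. Therefore
$$\hat P(\xi/\alpha)=\hat\mu_z(\xi)e^{-2\pi^2|\xi|^2/\alpha},\qquad\hat\gamma_s(\xi/\alpha)=\hat\gamma_\tau(\xi)e^{-2\pi^2|\xi|^2/\alpha}.$$
Subtract the two identities. ∎

The upper bounds use priors $\mu\propto u^2\nu$. Here $u\ge0$ is continuous with compact support, and $\nu$ is a nonnegative measure with $\Theta:=\nu*\gamma\in[1/2,2]$. Define
$$P_y(dx)=\frac{\gamma(y-x)\nu(dx)}{\Theta(y)},\qquad a(y)=\|u\|_{L^2(P_y)}.$$
Then $f_\mu\propto\Theta a^2$, so
$$I(\mu)=\frac{4\int|\nabla(\Theta^{1/2}a)|^2}{\int\Theta a^2},\qquad\int\Theta a^2=\int u^2d\nu.\tag{A.1}$$
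Direct computation gives
$$\int e^{\langle t,x-y\rangle}P_y(dx)=e^{|t|^2/2}\frac{\Theta(y+t)}{\Theta(y)},\qquad2a\nabla a=\operatorname{Cov}_{P_y}(u^2(x),x).\tag{A.2}$$

**Lemma A.2.** *For every constant $b\ge0$, $|\nabla a(y)|\le C\|u-b\|_{L^4(P_y)}$.*

*Proof.* Take all norms under $P_y$. For a unit vector $v$,
$$2a\,\partial_va=\int(u+a)(u-a)\langle v,x-y\rangle\,dP_y\le2a\,\|u-a\|_4\,\|\langle v,x-y\rangle\|_4.$$
The last norm is bounded by a universal constant, by (A.2). Also $|a-b|\le\|u-b\|_2$, so $\|u-a\|_4\le2\|u-b\|_4$. ∎

### A.3 Universal bounds

We prove Theorem 2. Write $\phi=q^{1/r}$.

*Lower bound.* Let $\mu$ have at most $q$ atoms and $I(\mu)=\varepsilon$. Since $\mathsf h(Y)\le\log q+\frac r2\log(2\pi e)$, Stam's inequality gives $\varepsilon\ge r/\phi^2$.

Now suppose $\ell:=\log(1/\varepsilon)>0$, and take $s=1$. Use the kernel
$$k(x)=\prod_i\Big\{\frac{\sin(\pi bx_i)}{\pi bx_i}\Big\}^2,\qquad b^2=\frac{\ell}{16\pi^2r}.$$
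It has $k(0)=1$ and $\int k=b^{-r}$. Its transform is a probability density on $[-b,b]^r$, where $e^{4\pi^2|\xi|^2}\le e^{\ell/4}$. Integrating translates of $k$ and using Lemma A.1, we get
$$\max_x\mu_z\{x\}\le(4\pi r/\ell)^{r/2}+e(z)^{1/2}e^{\ell/4}.$$
The last term has mean at most $e^{-\ell/4}\le(2r/\ell)^{r/2}$. Jensen's inequality therefore gives $H(\theta\mid Z)\ge\frac r2\log\{\ell/(16\pi r)\}$. By Stam's inequality,
$$H(\theta)-H(\theta\mid Z)=\mathsf h(Z)-\tfrac r2\log(4\pi e)\ge\tfrac r2\log\{r/(2\varepsilon)\}.$$
Adding these bounds yields $\varepsilon\ge\ell/(32\pi\phi^2)$. Either $\varepsilon\ge1/\phi$ or $\ell>\log\phi$. In both cases $\varepsilon\ge c\phi^{-2}\log\phi$.

*Upper bound.* Since $J\le r$, we may assume that $\phi$ exceeds a large constant. It suffices to construct, for each real $\phi$ and each $r\le\log\phi$, a prior with at most $\phi^r$ atoms and $I\le C\phi^{-2}\log\phi$. A larger $r$ can then be split into $O(r/\log\phi)$ such blocks. Under products, atom counts multiply and Fisher informations add.

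Put $\lambda^2=\log\phi\ge r$. The Minkowski–Hlawka theorem provides a lattice $\Lambda^*$ with minimal length $\lambda$ and covolume at most $\omega_r\lambda^r$. Let
$$\nu=\operatorname{covol}(\Lambda)\sum_{x\in\Lambda+U}\delta_x,$$
where $U$ is uniform modulo $\Lambda$. At most $(2i+3)^r$ points of $\Lambda^*$ have length below $(i+1)\lambda$. Poisson summation gives
$$|\Theta-1|+|\nabla\Theta|\le\sum_{i\ge1}(2i+3)^r\{1+2\pi(i+1)\lambda\}e^{-2\pi^2i^2\lambda^2}\le1/\phi.$$

Take $R=\phi\sqrt r/(50\lambda)$, which is at least $r$. Let $u(x)=\prod_it(x_i)$, where $t(x)=(1-|x|/R)_+$. Integrating $\Theta\le2$ over $[-R-1,R+1]^r$ shows that $\nu([-R,R]^r)\le(12R)^r$. Since $\omega_r\le(2\pi e/r)^{r/2}$, the measure $u^2\nu$ has at most $\omega_r(12R\lambda)^r\le\phi^r$ atoms, for every $U$.

The mean of $\nu$ over $U$ is Lebesgue measure, so the mean of $P_y$ is at most $2\gamma(\cdot-y)$. Apply Lemma A.2 with $b=\mathbb Eu(y+W)$, followed by the Jensen and Poincaré inequalities:
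$$\mathbb E_U\int|\nabla a|^2\le C\sum_i\int\|\partial_iu(y+W)\|_4^2\,dy=CrA_1A_0^{r-1}.$$
Here $A_0=\int\|t(y+W_1)\|_4^2dy$ and $A_1=\int\|t'(y+W_1)\|_4^2dy$.

The bound $\|t(y+W_1)-t(y)\|_4\le CR^{-1}e^{-(|y|-R)_+}$ gives $A_0\le(1+C/R)\int t^2$. Also $A_1\le C/R\le CR^{-2}\int t^2$. Since $R\ge r$,
$$\mathbb E_U\int|\nabla a|^2\le CrR^{-2}\,\mathbb E_U\int u^2d\nu.$$
By (A.1), some $U$ gives $I(\mu)\le C(rR^{-2}+\phi^{-2})\le C\phi^{-2}\log\phi$. ∎

### A.4 Cubature density and sphere packing

We prove (5). Fix a Schwartz function $k_0\ge1_{\mathbb B_1}$ with $\operatorname{supp}\hat k_0\subset\mathbb B_{1/2}$. Applying (2) to its translates gives
$$\sup_{\nu\in\mathcal M}\sup_x\nu(x+\mathbb B_1)\le C_r.\tag{A.3}$$

Suppose $\Lambda^*$ has minimal length one. By Poisson summation, every translate of $\operatorname{covol}(\Lambda)\sum_{x\in\Lambda}\delta_x$ lies in $\mathcal M$. Averaging over translates gives $N(L)\le\operatorname{covol}(\Lambda^*)|\mathbb B_L|$, which is the upper bound in (5).

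For the lower bound, fix $\alpha\in(0,1)$ and a nonnegative, nonzero $b\in C_c^\infty(\mathbb B_1)$. Put $b_L=b(\cdot/L)$. A smooth Fourier cutoff splits $b_L$ into a function with spectrum in $\mathbb B_{1-\alpha}$ and a remainder that tends to zero in Schwartz space as $L\to\infty$. By (2) and (A.3),
$$\widehat{b_L\nu}(\xi)=\hat b_L(\xi)+o(1),\qquad\text{uniformly over }|\xi|\le\alpha\text{ and }\nu\in\mathcal M.\tag{A.4}$$

Let $F$ satisfy (3). The transform of $F(\alpha\,\cdot)$ is nonpositive outside $\mathbb B_\alpha$, and $L^{-r}|\hat b_L|^2$ concentrates at zero with total mass $\int b^2$. Hence, uniformly over $\mathcal M$,
$$\iint F(\alpha(x-y))\,b_L(x)b_L(y)\,\nu(dx)\nu(dy)\le(1+o(1))\,\alpha^{-r}\hat F(0)L^r\int b^2.\tag{A.5}$$

Choose $\nu$ attaining $N(L)$, and keep only the diagonal terms on the left. By Cauchy–Schwarz and (A.4) at $\xi=0$, their sum is at least $(1-o(1))F(0)L^{2r}(\int b)^2/N(L)$. Let $L\to\infty$, then $\alpha\uparrow1$ and $b\uparrow1_{\mathbb B_1}$. We obtain $D_r\ge F(0)/\hat F(0)$, as required.

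Finally, take $F=\hat\chi^2$ for smooth even functions $\chi\uparrow1_{\mathbb B_{1/2}}$. This shows that $D_r\ge2^{-r}\omega_r>0$, and that $D_1=1$. ∎

### A.5 The exact constant

We prove (4). The rank is fixed, $\varepsilon\to0$, and $\rho=\rho(\varepsilon)$, so that $\varepsilon=e^{-4\pi^2\rho^2}$. The function $Q$ in (6) is decreasing and regularly varying, and its inverse is asymptotic to $c_rq^{-2/r}\log q$. It therefore suffices to prove two statements.

**(a)** A prior with $I(\mu)=\varepsilon$ has at least $(1-o(1))Q(\varepsilon)$ support points.

**(b)** For each $\beta>1$, some prior with at most $\beta^rQ(\varepsilon)$ atoms has $I(\mu)=(1+o(1))\varepsilon$.

*Proof of (a).* Let $\mu$ be supported on $q$ points. Use Lemma A.1 with $s=\rho$, and put
$$G=\{z:\ e(z)\le\rho^2\varepsilon\}.$$
Markov's inequality gives $\mathbb P(Z\notin G)\le\rho^{-2}$.

We first count atoms near points of $G$. Define $\nu_z$ by
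$$\int h\,d\nu_z=\frac{\rho^r}{\gamma_\tau(0)}\int h(\rho x)\,\mu_z(dx).$$
Its support is $\rho(\operatorname{supp}\mu-z)$. Suppose $z\in G$ and $h$ is Schwartz with $\operatorname{supp}\hat h\subset\mathbb B_\alpha$, where $\alpha<1$. Fourier inversion and Lemma A.1 give
$$\Big|\int h\,d\nu_z-\int h(x)e^{-|x|^2/(2\rho^2\tau^2)}dx\Big|\le C_r\|\hat h\|_1\,\rho^{2r+2}e^{-2\pi^2(1-\alpha^2)\rho^2}.\tag{A.6}$$
The right side tends to zero and is unchanged when $h$ is translated. Taking translates of $k_0$ shows that the $\nu_z$ have uniformly bounded mass on unit balls. They are thus vaguely precompact, and vague convergence extends to Schwartz test functions. Since $\tau\to\infty$, (A.6) yields the following property.

> **(L)** Along any sequence with $\varepsilon\to0$ and $z\in G$, every vague limit of $\nu_z$ belongs to $\mathcal M$. The same holds after translations of length at most $\rho$.

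The number of support points in an open ball is lower semicontinuous under vague convergence. So for fixed $L$ and small $\varepsilon$, every $z\in G$ has at least $N(L)$ atoms of $\mu$ within distance $L/\rho$. Integrating over $z\in G$ gives
$$N(L)\,|G|\le q\,|\mathbb B_L|\,\rho^{-r}.\tag{A.7}$$
In particular $|G|<\infty$, because $D_r>0$.

Next we bound $|G|$ from below. Let $v$ be the square root of the density of $Z$, so that $\int|\nabla v|^2\le\varepsilon/4$. Put $t^2=1/(\rho|G|)$ and $w=(v-t)_+$. Then
$$|\{w>0\}|\le|G|+\rho^{-2}t^{-2}=(1+\rho^{-1})|G|,$$
$$\|w\|_2\ge\|v\|_{L^2(G)}-t|G|^{1/2}=1-o(1).$$
The Faber–Krahn inequality applied to $w$ gives
$$|G|\ge(1-o(1))\,\omega_r(4j^2/\varepsilon)^{r/2}.\tag{A.8}$$
Combine (A.7) and (A.8), and take the supremum over $L$.

*Proof of (b).* Set $R=2j/\sqrt\varepsilon$ and $\lambda=\beta\rho$. Choose $\nu^0\in\mathcal M$ attaining $N(\lambda R)$, and put $\nu(A)=\lambda^{-r}\nu^0(\lambda A)$. Then $\nu$ integrates exactly all Schwartz functions with spectrum in $\mathbb B_\lambda$. By (A.3), its mass on unit balls is bounded independently of $\varepsilon$.

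Fix $\alpha\in(1/\beta,1)$ and $\chi\in C_c^\infty(\mathbb B_1)$ with $\chi=1$ on $\mathbb B_\alpha$. Split
$$\hat\gamma=\chi(\cdot/\lambda)\hat\gamma+\{1-\chi(\cdot/\lambda)\}\hat\gamma.$$
The first part contributes exactly one to $\Theta=\nu*\gamma$. Each Schwartz seminorm of the second part is at most a polynomial in $\lambda$ times $e^{-2\pi^2\alpha^2\lambda^2}$, which is $o(\sqrt\varepsilon)$. Hence
$$\|\Theta-1\|_\infty+\|\nabla\Theta\|_\infty=o(1/R).\tag{A.9}$$
By (A.2), the vector $x-y$ under $P_y$ is uniformly sub-Gaussian, and its moments tend to those of $N(0,\mathbf I)$.

Let $\psi\ge0$ be the first Dirichlet eigenfunction of $\mathbb B_1$, extended by zero. It is Lipschitz. Take $u=\psi(\cdot/R)$ and $\mu\propto u^2\nu$. This prior has at most $N(\lambda R)\le\beta^rQ(\varepsilon)$ atoms.

For $|w|<1$, a Taylor expansion of $u^2$ about $Rw$, together with (A.2), gives
$$a(Rw)\to\psi(w),\qquad R\,\nabla a(Rw)\to\nabla\psi(w).$$
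For every $w$, the sub-Gaussian tails and Lemma A.2 with $b=u(Rw)$ give
$$a(Rw)+R\,|\nabla a(Rw)|\le C_re^{-R(|w|-1)_+}.$$
By dominated convergence,
$$R^{-r}\int a^2\to\int\psi^2,\qquad R^{2-r}\int|\nabla a|^2\to j^2\int\psi^2.$$
Now (A.1) and (A.9) give $I(\mu)=(1+o(1))4j^2/R^2=(1+o(1))\varepsilon$. ∎

### A.6 Crystallization

We prove Theorem 4. For $r=8,24$, there is a function $F$ satisfying (3) such that
$$F(0)/\hat F(0)=\ell_r^{-r}=D_r,\qquad F(x)=0\ \Longrightarrow\ |x/\ell_r|^2\in2\mathbb Z.\tag{A.10}$$
It is the rescaled Fourier transform of the auxiliary function in Viazovska (2017, Theorem 3) or Cohn et al. (2017). For the zero set when $r=24$, see Section 4 and Lemmas A.2 and A.3 of the latter paper.

*Step 1: a stationary limit.* Use the notation of Section A.5 with $\varepsilon=I(\mu_q)$. Theorem 3 gives $q\sim Q(\varepsilon)$ and $\rho\sim\rho_q$. By (A.8),
$$q/(\rho^r|G|)\le D_r+o(1).\tag{A.11}$$
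Draw $z$ uniformly from $G$ and $U$ independently and uniformly from $\mathbb B_\rho$. Let $\nu^{(q)}$ be $\nu_z$ translated by $U$, and let $\Pi_q$ be the counting measure of its support. By (A.11), $\mathbb E\Pi_q(A)\le(D_r+o(1))|A|$ for bounded Borel sets $A$.

The pairs $(\nu^{(q)},\Pi_q)$ are therefore tight in the vague topology. Any subsequence has a further subsequence converging in law to some $(\nu,\Pi)$. By Skorokhod's theorem, we may take the convergence to be almost sure.

The limit is stationary, since the law of $U$ is asymptotically translation invariant in total variation. By (L), $\nu\in\mathcal M$ almost surely, so $\nu$ has intensity one. The measure $\Pi$ is integer valued with intensity at most $D_r$, and $\operatorname{supp}\nu\subset\operatorname{supp}\Pi$. Thus $\nu=\sum_xw_x\delta_x$, and its atoms have some intensity $d\le D_r$.

*Step 2: equality in the linear programming bound.* Define
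$$\Gamma(A)=\mathbb E\sum_{x\in[0,1)^r}\sum_yw_xw_y1\{y-x\in A\}.$$
Take expectations in (A.5) and divide by $L^r\int b^2$. Stationarity and Fatou's lemma, first as $L\to\infty$ and then as $\alpha\uparrow1$, give $\int F\,d\Gamma\le\hat F(0)$. Cauchy–Schwarz gives $1\le d\,\Gamma\{0\}$. Consequently
$$\frac{F(0)}{D_r}\le\frac{F(0)}d\le F(0)\Gamma\{0\}\le\int F\,d\Gamma\le\hat F(0)=\frac{F(0)}{D_r}.$$
Equality holds throughout. So, almost surely, $\Pi$ is the counting measure of $\operatorname{supp}\nu$, all weights equal $1/D_r$, and $F(x-y)=0$ for distinct atoms $x,y$.

*Step 3: identifying the lattice.* We follow Cohn and Elkies (2003, Section 8). Fix an atom $x_0$ and put $T=(\operatorname{supp}\nu-x_0)/\ell_r$. By (A.10), all squared distances in $T$ are even integers. By (A.4) at $\xi=0$, the set $T$ has density one. It therefore generates an even integral lattice $\Lambda$ of full rank. Such a lattice has covolume at least one. Hence $\Lambda$ is unimodular and $\Lambda\setminus T$ has density zero.

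The vacant sites $(x_0+\ell_r\Lambda)\setminus\operatorname{supp}\nu$ do not depend on the choice of $x_0$. They form a stationary, uniformly separated point process of density zero, which is empty almost surely. Thus $T=\Lambda$.

Since $\nu\in\mathcal M$, Poisson summation shows that $\Lambda^*=\Lambda$ has minimal length at least $\ell_r$. An even unimodular lattice with this property is isometric to $\Lambda_r$ (Conway and Sloane, 1999).

*Step 4: counting.* Let $q'$ be the number of $(L,\zeta)$-crystalline atoms of $\mu_q$. Almost surely, $\Pi_q$ converges to the counting measure of a lattice coset as above. So eventually every point of $\Pi_q$ in $\mathbb B_1$ comes from a crystalline atom. Fatou's lemma and (A.11) give
$$D_r\omega_r\le\liminf\frac{q'\omega_r}{\rho^r|G|}\le D_r\omega_r\liminf\frac{q'}q.$$
The original subsequence was arbitrary, so $q'/q\to1$. ∎

### A.7 Exact grouping

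We prove Theorem 5. As in Section A.1, we may take $m=r$ and $Y=B+E$. Draw the rows of $B$ independently from a prior $\mu$ with at most $q$ atoms. The posterior mean $B^\circ$ satisfies
$$\mathbb E\|\hat B-B\|_F^2=p\{r-I(\mu)\}+\mathbb E\|\hat B-B^\circ\|_F^2,\qquad\mathbb E\|B^\circ-Y\|_F^2=pI(\mu).$$

Let $d$ be the quadratic Wasserstein distance from $f_\mu$ to the set of probability measures supported on at most $\bar q$ points. The empirical distribution of the rows of $Y$ converges to $f_\mu$ in this distance, in mean square. Hence every estimator with at most $\bar q$ distinct rows has $\mathbb E\|\hat B-Y\|_F^2\ge p\{d^2-o(1)\}$. The triangle inequality gives
$$\liminf_p\mathcal R_{\bar q}(q,r)\ge r-I(\mu)+\{d-I(\mu)^{1/2}\}_+^2.\tag{A.12}$$
Shannon's lower bound on distortion and Stam's inequality give
$$d^2\ge\frac{r\,\bar q^{-2/r}}{2\pi e}\,e^{2\mathsf h(f_\mu)/r}\ge\frac{r^2\,\bar q^{-2/r}}{I(\mu)}.\tag{A.13}$$
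Letting $I(\mu)\downarrow J$ proves (7).

For the second assertion, Theorem 2 provides an integer $q_0$ and a prior $\mu_0$ with at most $q_0$ atoms such that $\varepsilon_0=I(\mu_0)$ satisfies
$$d_0:=r(2q_0)^{-1/r}\varepsilon_0^{-1/2}>2\varepsilon_0^{1/2}.$$
For $q\ge q_0$, let $\mu$ be the equal mixture of $k=\lfloor q/q_0\rfloor$ translates of $\mu_0$. Convexity gives $I(\mu)\le\varepsilon_0$. As the translates move apart, $\mathsf h(f_\mu)\to\mathsf h(f_{\mu_0})+\log k$.

Since $q/k\le2q_0$, the first inequality of (A.13) with $\bar q=q$, together with Stam's inequality for $\mu_0$, gives $d\ge d_0-o(1)$. By (A.12), the assertion holds with $\eta_r=d_0(d_0-2\varepsilon_0^{1/2})$. ∎

## References

Barletta, L. and Dytso, A. (2026). Fisher information and support complexity of Gaussian mixtures. arXiv:2610.21726.

Berkhin, P. E. and Levit, B. Ya. (1980). Second-order asymptotically minimax estimates for the mean of a normal population. *Problems of Information Transmission*, 16:212–229.

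Bickel, P. J. (1981). Minimax estimation of the mean of a normal distribution when the parameter space is restricted. *Annals of Statistics*, 9:1301–1309.

Brown, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Annals of Mathematical Statistics*, 42:855–903.

Cohen, A., Cohn, H. and Viazovska, M. (2026). The stealthiest particle configurations in 8 and 24 dimensions. arXiv:2609.03121.

Cohn, H. and Elkies, N. (2003). New upper bounds on sphere packings I. *Annals of Mathematics*, 157:689–714.

Cohn, H., Kumar, A., Miller, S. D., Radchenko, D. and Viazovska, M. (2017). The sphere packing problem in dimension 24. *Annals of Mathematics*, 185:1017–1033.

Conway, J. H. and Sloane, N. J. A. (1999). *Sphere Packings, Lattices and Groups*, 3rd edition. Springer.

Delsarte, P., Goethals, J. M. and Seidel, J. J. (1977). Spherical codes and designs. *Geometriae Dedicata*, 6:363–388.

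Ma, Y., Wu, Y. and Yang, P. (2024). On the best approximation by finite Gaussian mixtures. arXiv:2404.08913.

Nemirovski, A. (2000). Topics in non-parametric statistics. In *Lecture Notes in Mathematics* 1738. Springer.

OpenAI (2026). A sharp Fourier certificate for planar circle packing. Preprint, github.com/openai/math.

Petersen, D. P. and Middleton, D. (1962). Sampling and reconstruction of wave-number-limited functions in N-dimensional Euclidean spaces. *Information and Control*, 5:279–323.

Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. In *Lecture Notes in Mathematics* 1206. Springer.

Saha, S. and Guntuboyina, A. (2020). On the nonparametric maximum likelihood estimator for Gaussian location mixture densities with application to Gaussian denoising. *Annals of Statistics*, 48:738–762.

She, Y., Shen, J. and Zhang, C. (2021). Supervised multivariate learning with simultaneous feature auto-grouping and dimension reduction. arXiv:2112.09746.

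Stam, A. J. (1959). Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Information and Control*, 2:101–112.

Torquato, S., Zhang, G. and Stillinger, F. H. (2015). Ensemble theory for stealthy hyperuniform disordered ground states. *Physical Review X*, 5:021020.

Viazovska, M. S. (2017). The sphere packing problem in dimension 8. *Annals of Mathematics*, 185:991–1015.

Wu, Y. and Verdú, S. (2010). The impact of constellation cardinality on Gaussian channel capacity. In *48th Allerton Conference on Communication, Control, and Computing*.
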